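\documentclass[10pt,conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newcommand{\U}{\mathcal U}
\newcommand{\Lag}{\mathcal L}
\newcommand{\ton}{t_{\rm on}}
\newcommand{\toff}{t_{\rm off}}
\newcommand{\Tmin}{T_{\min}}

\begin{document}

\title{Optimal Storage Regeneration beyond Threshold Policies:\\
Critical Deadlines in the Fluid Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a correlated fault, a coded storage system must be rebuilt by a
deadline $T$, and enough operational servers must survive in the meantime
for repair to remain possible. De Pellegrini, El Azouzi, Silva and Hassani
proposed a fluid model of this task and derived a threshold activation
policy. That policy solves the problem only when it happens to keep enough
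servers alive.

We determine the structure of the optimum of the same model for every
feasible deadline, assuming repair degree $d\ge2$ and that activation at
full rate satisfies the survival constraint strictly. The optimum is unique,
and there is a finite critical deadline $T_\infty$. Below it, the optimum
consists of finitely many bursts, at most one more than the number of
contacts with the constraint. From $T_\infty$ on, it switches infinitely
often, and extra time is spent entirely on a constant singular arc.

Under a mild margin on the number of survivors, we also give a three-level
policy that is always feasible and is computed by one bisection. Its excess
cost is $O(\mu^2)$ uniformly in $T$, where $\mu$ is the server failure rate.
As $\mu\to0$, we locate both $T_\infty$ and the last deadline at which the
earlier policy is feasible, up to a bounded error.
\end{abstract}

\section{Introduction}\label{sec:intro}

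Containerized services commonly keep their state on a distributed storage
layer, so their availability depends on how that layer recovers from faults.
Regenerating codes \cite{Dimakis} make recovery cheap: a replacement server
rebuilds its share from small chunks sent by $d$ operational servers. The
mechanism works only while $d$ such servers exist.

De Pellegrini, El Azouzi, Silva and Hassani \cite{DESH} posed recovery as an
optimal control problem for a fluid model. Replacement servers are activated
at a bounded rate. The number of operational servers must stay at or above
$d$, and must be back to $n$ at the deadline $T$. The cost accounts for
activations and for transferred data. Their main theorem
\cite[Thm.~2]{DESH} states that a relaxed version of the problem is solved
by a \emph{threshold policy}, that is, by a single burst of activation at
full rate. They also state that this policy solves the constrained problem
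\cite[Thm.~3]{DESH}.

The second statement needs a restriction. In \cite{DESH} the path constraint
is represented by the integral of its squared violation. This term has zero
gradient along every feasible trajectory, and so it drops out of the adjoint
equations. The resulting policy is the optimum under the terminal constraint
alone. When the deadline is long, it waits until shortly before $T$, and by
then the helpers have failed.

In this work we keep the path constraint, at a general safety level $\ell$
(the case of \cite{DESH} is $\ell=d$). We assume $d\ge2$ and that activation
at full rate keeps the system strictly above $\ell$. Our results are the
following.
\begin{itemize}
\item \emph{Structure for all feasible deadlines} (Theorem~\ref{thm:main}).
Below a finite critical deadline $T_\infty$, the unique optimum has $K$
bursts and touches the safety level $M$ times, with $M\le K\le M+1$. The
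threshold theorem is the case $M=0$. For $T\ge T_\infty$, the optimum is
obtained from the one at $T_\infty$ by inserting a constant singular arc,
the optimal cost is affine in $T$, and no piecewise continuous control is
optimal.
\item \emph{A policy that is safe and nearly optimal}
(Theorem~\ref{thm:three}). Suppose that the initial survivors are expected
to number at least $\ell$ after one repair time. Then adding one
constant-rate phase to a threshold policy gives a feasible control whose
excess cost has an explicit bound of order $\mu^2$, independent of $T$.
\item \emph{Location of the transition} (Theorem~\ref{thm:loc}). Under the
same assumption, the policy of \cite{DESH} is feasible exactly up to a
deadline $T_0<T_\infty$. As $\mu\to0$ with the other parameters fixed, both
deadlines diverge while $T_\infty-T_0$ stays bounded.
\end{itemize}

Sec.~\ref{sec:related} discusses earlier work. Sec.~\ref{sec:system} recalls
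the model, and Sec.~\ref{sec:problem} states the problem with its
feasibility and optimality conditions. The theorems are in
Sec.~\ref{sec:solution}, and Sec.~\ref{sec:num} evaluates them on an
example. Sec.~\ref{sec:concl} lists open questions. All proofs are in the
Appendix.

\begin{table}[!t]\caption{Notation}
\centering
\begin{tabular}{|l|l|}
\hline
{\it Symbol} & {\it Meaning}\\ \hline
$n$, $d$, $\ell$, $x_0$ & target size, repair degree, safety level, survivors at time $0$\\
$\lambda$, $\mu$, $\zeta$ & chunk download rate, failure rate, maximum activation rate\\
$u$, $w=\zeta u$ & control, activation rate\\
$X$, $y=X-\ell$ & operational servers, excess over the safety level\\
$h(a)$, $c(a)$ & yield and accumulated cost of a replacement server of age $a$\\
$m$, $\eta$ & mean repair time, probability of outliving a repair\\
$H=\eta/\mu$, $\bar c$ & integral of $h$, limit of $c$\\
$w_s=\ell/H$, $A=\bar c/H$ & rate that sustains level $\ell$, cost rate of sustaining one server\\
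$V(T)$ & optimal cost for deadline $T$\\ \hline
\end{tabular}
\end{table}

\section{Related Works}\label{sec:related}

Regenerating codes were introduced in \cite{Dimakis} and examined at system
level in \cite{Jiekak}. The timing of repairs has mostly been studied in
steady state. Calis et al.\ \cite{Calis} compare eager and lazy repair
triggered by the number of lost fragments, and Luby et al.\ \cite{Luby}
regulate the rate of a background repair process. The closest work is
\cite{DESH}, from which we take the model, the cost and the use of bisection
on the terminal multiplier. We know of no later treatment of its path
constraint.

In control terms, this constraint has order $d+1\ge3$, and its multiplier is
a measure \cite{Hartl}. Robbins \cite{Robbins} showed that third-order
constraints can produce infinitely many junctions. Related results for
time-optimal control of integrator chains are in \cite{Wang,Karamzin}.
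Optimal trajectories over long horizons often stay near a steady state
\cite{Trelat}, and in some singular or nonsmooth problems they reach it
exactly \cite{Faulwasser,Gugat}. Neither phenomenon is new in itself. Our
contribution is to prove that in the regeneration problem both begin at the
same finite deadline, to locate that deadline, and to describe the optimum
on each side of it.

The proofs borrow several classical tools. Sign changes are counted as in
the theory of total positivity \cite{Karlin}. Exact arrival at the steady
state is proved by the local energy method, which Bernis \cite{Bernis}
developed for equations of arbitrary order, together with Widman's
hole-filling argument \cite{Widman}. The cost bound uses the
new-better-than-used property from reliability theory \cite{Barlow}.

\section{System Model}\label{sec:system}

The state is stored on $n$ servers with an $(n,k,d)$ repair code, where
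$d\ge2$. A fault at time $0$ leaves $x_0$ of them operational, with
$0<\ell<x_0<n$. Replacement servers are activated at rate $w(t)=\zeta u(t)$,
where $u(t)\in[0,1]$. Each downloads $d$ chunks of size $\beta$ in parallel,
in independent exponential times of rate $\lambda>0$. Every server fails at
rate $\mu>0$. An activation costs $c_1>0$ and a transferred bit costs
$c_2\ge0$.

\subsection{Fluid dynamics}

Let $X_j$ count the servers holding $j$ chunks, and let $X=X_d$. With
$\mu_j=\mu+(d-j)\lambda$, the fluid model of \cite{DESH} is
\begin{equation}\label{eq:ode}
\dot X_0=-\mu_0X_0+w,\qquad
\dot X_j=-\mu_jX_j+(d-j+1)\lambda X_{j-1}\quad(1\le j\le d),
\end{equation}
where $X(0)=x_0$ and the other components start at zero. A replacement
server of age $a$ is operational if it is alive and has finished its $d$
downloads. Hence
\begin{equation}\label{eq:X}
X(t)=x_0e^{-\mu t}+\int_0^th(t-s)w(s)\,ds,\qquad
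h(a)=e^{-\mu a}(1-e^{-\lambda a})^d .
\end{equation}
We set $h(a)=0$ for $a<0$. Let $R$ be the maximum of the $d$ download times,
and put
\[
m=\mathbb ER=\frac1\lambda\sum_{j=1}^d\frac1j,\qquad
\eta=\mathbb Ee^{-\mu R}=\prod_{j=1}^d\frac{j\lambda}{\mu+j\lambda},\qquad
H=\int_0^\infty h=\frac\eta\mu .
\]
The constant rate $w_s=\ell/H$ sustains the level $\ell$ in equilibrium. We
write $u_s=w_s/\zeta$.

\section{Optimal Control Problem}\label{sec:problem}

A server of age $a$ has on average $de^{-(\lambda+\mu)a}$ downloads in
progress. The cost of \cite{DESH} is therefore
\begin{equation}\label{eq:J}
J(u)=\int_0^T\Big[c_1w+c_2\beta\lambda\sum_{j<d}(d-j)X_j\Big]dt
=\int_0^Tc(T-s)w(s)\,ds,
\end{equation}
where
\[
c(a)=\bar c-\tilde c\,e^{-(\lambda+\mu)a},\qquad
\tilde c=\frac{c_2\beta d\lambda}{\lambda+\mu},\qquad
\bar c=c_1+\tilde c .
\]
Let $\U$ be the set of measurable controls $[0,T]\to[0,1]$, identified when
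they agree a.e. The smaller class of piecewise continuous controls used in
\cite{DESH} is covered by Theorem~\ref{thm:main}.

\begin{prob}\label{prob}
Minimize $J(u)$ over $u\in\U$, subject to $X(t)\ge\ell$ on $[0,T]$ and
$X(T)=n$.
\end{prob}

The optimal value is $V(T)$. A \emph{burst} of a bang-bang control is a
maximal interval on which $u=1$. A \emph{contact} is a time at which
$X=\ell$.

\subsection{Feasibility}

Let $\bar X(t)=x_0e^{-\mu t}+\zeta\int_0^th$ be the trajectory of
$u\equiv1$. Throughout the paper we assume
\begin{equation}\tag{A1}
\inf_{t\ge0}\bar X(t)>\ell,\qquad \zeta H>n .
\end{equation}
The derivative of $\bar X$ is
$e^{-\mu t}[\zeta(1-e^{-\lambda t})^d-\mu x_0]$, which changes sign at most
once, from negative to positive, and $\bar X(\infty)=\zeta H$. So, apart
from the borderline case $\inf\bar X=\ell$, no deadline is feasible unless
(A1) holds. Under (A1) we have $0<u_s<1$, and $\bar X(T)=n$ has a unique
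root $\Tmin$. Some results also use
\begin{equation}\tag{A2}
\eta x_0\ge\ell .
\end{equation}
Here $\eta x_0$ is the expected number of initial survivors still alive
after one repair time. Both assumptions hold for all small $\mu$.

For $T\ge\Tmin$, let $u^e$ be the single burst $[0,b]$ with $X(T)=n$. Call
$T$ \emph{regular} if there are two controls with $X>\ell$ on $[0,T]$, one
ending above $n$ and one ending below $n$. A regular deadline is feasible,
by taking a convex combination.

\begin{lemma}\label{lem:feas}
A deadline $T$ is feasible if and only if $T\ge\Tmin$ and $u^e$ is feasible.
A feasible $T$ is regular unless $u^e$ is the only feasible control. All
large $T$ are regular. Under (A2), every $T\ge\Tmin$ is feasible.
\end{lemma}

\subsection{Relaxed problem}

Without the path constraint, a multiplier $\gamma$ for the terminal
constraint leads to the switching function $\psi_\gamma(T-s)$, where
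$\psi_\gamma=\gamma h-c$. Put
\[
a_-=\frac1\lambda\log\Big(1+\frac{(d-1)\lambda}\mu\Big),\qquad
a_+=\frac1\lambda\log\Big(1+\frac{d\lambda}\mu\Big).
\]

\begin{lemma}\label{lem:ratio}
The functions $h$ and $\rho=h/c$ are strictly log-concave on $(0,\infty)$,
and the maximizer of $\rho$ lies in $[a_-,a_+]$.
\end{lemma}

For $\gamma\ge\gamma_0:=1/\max\rho$, it follows that
$\{\psi_\gamma\ge0\}$ is an interval $[a_1,a_2]$ with
\begin{equation}\label{eq:a12}
a_1\le a_+,\qquad a_2\ge a_- .
\end{equation}
It grows continuously from a point to $(0,\infty)$ as $\gamma$ increases.
Set $\ton=(T-a_2)^+$ and $\toff=(T-a_1)^+$. For $T>\Tmin$, exactly one
$\gamma$ makes the burst $[\ton,\toff]$ end at $X(T)=n$. We call this
control $u^r$, and set $u^r\equiv1$ for $T=\Tmin$. It is the threshold
policy of \cite{DESH}. It minimizes $J$ subject to $X(T)=n$ alone, so it
solves Problem~\ref{prob} whenever it is feasible.

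\subsection{Minimum principle with the path constraint}

Write $y=X-\ell$. For $\gamma\in\mathbb R$ and a finite measure $\nu\ge0$ on
$[0,T]$, define
\begin{equation}\label{eq:phi}
\Lag(u)=J(u)+\gamma(n-X(T))-\int y\,d\nu,\qquad
\phi(s)=\psi_\gamma(T-s)+\int h(t-s)\,\nu(dt).
\end{equation}
By \eqref{eq:X} and \eqref{eq:J}, $\Lag(u)$ equals a constant minus
$\int\phi w$. Let $V_{\gamma,\nu}=\min_{\U}\Lag$. Every feasible $u$ then
satisfies
\begin{equation}\label{eq:gap}
J(u)-V_{\gamma,\nu}=\int y\,d\nu+\int_0^T(\zeta\phi^+-\phi w)\,dt ,
\end{equation}
and both integrands are nonnegative. We call $(\gamma,\nu)$ a
\emph{certificate} for a feasible $u$ if both integrals vanish. This means
that $\nu$ is carried by the contacts, that $u=1$ a.e.\ on $\{\phi>0\}$, and
that $u=0$ a.e.\ on $\{\phi<0\}$.

\begin{lemma}\label{lem:cert}
A feasible control with a certificate is the unique optimal control. If $T$
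is regular, there is a feasible control with a certificate.
\end{lemma}

\section{Solution}\label{sec:solution}

By Lemmas~\ref{lem:feas} and~\ref{lem:cert}, every feasible deadline $T$ has
a unique optimal control, which we denote by $u_T$.

\subsection{Structure of the optimal control}

\begin{thm}\label{thm:main}
Assume $d\ge2$ and (A1). There is a finite deadline $T_\infty$ with the
following properties.
\begin{enumerate}
\item[i.] If $T<T_\infty$ is feasible, then $u_T$ is bang-bang. Its numbers
$K$ of bursts and $M$ of contacts are finite, and
\[
M\le K\le M+1 .
\]
All deadlines slightly below $T_\infty$ are feasible, and $K\to\infty$ as
$T\uparrow T_\infty$.
\item[ii.] Every $T\ge T_\infty$ is feasible. There is
$t_1\in(0,T_\infty)$, independent of $T$, such that with
$t_2=t_1+T-T_\infty$,
\begin{equation}\label{eq:insert}
u_T(t)=\begin{cases}
u_{T_\infty}(t), & t<t_1,\\
u_s, & t_1\le t\le t_2,\\
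u_{T_\infty}(t-T+T_\infty), & t>t_2.
\end{cases}
\end{equation}
Moreover, $X=\ell$ on $[t_1,t_2]$, and
$V(T)=V(T_\infty)+\bar c\,w_s(T-T_\infty)$.
\item[iii.] For $T\ge T_\infty$, the control $u_T$ is bang-bang outside
$[t_1,t_2]$. Its switches can accumulate only at $t_1$ and $t_2$, and they
do accumulate at $t_2$ from the right. The infimum of $J$ over feasible
piecewise continuous controls equals $V(T)$ and is not attained.
\end{enumerate}
\end{thm}

Thus the problem, as posed in \cite{DESH}, has a solution exactly for the
feasible deadlines below $T_\infty$. The singular arc in part ii also shows
that \cite[Lemma~2]{DESH} does not extend to long deadlines. Limiting the
number of bursts has a price that can be computed.

\begin{cor}\label{cor:price}
Assume $d\ge2$ and (A1), and fix $K\ge1$. Let $V_K(T)$ be the infimum of $J$
over feasible bang-bang controls with at most $K$ bursts. Then
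$V_K(T)/V(T)\to\zeta\eta/(\mu\ell)$ as $T\to\infty$.
\end{cor}

\subsection{A three-level policy}

Infinitely many switches cannot be implemented, and threshold policies can
be very expensive. One intermediate activation level resolves both
difficulties. Under (A2), put $\tau=\mu^{-1}\log(\eta x_0/\ell)\ge0$. For
$\gamma\ge\gamma_0$, define
\begin{equation}\label{eq:three}
\hat u_\gamma(t)=\begin{cases}
u_s, & \tau\le t<\ton,\\
1, & \ton\le t\le\toff,\\
0, & \text{otherwise.}
\end{cases}
\end{equation}
The first phase is empty if $\ton\le\tau$.

\begin{thm}\label{thm:three}
Assume $d\ge2$, (A1) and (A2), and let $T>\Tmin$. The terminal value $X(T)$
of $\hat u_\gamma$ is continuous and nondecreasing in $\gamma$, and equals
$n$ for some $\gamma$. The corresponding control $\hat u$ satisfies $X>\ell$
on $[0,T]$, and
\begin{equation}\label{eq:bound}
J(\hat u)\le V(T)+3\,\bar c\,\ell\,\Big(\frac{\mu m}{\eta}\Big)^2 .
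\end{equation}
\end{thm}

The multiplier can therefore be found by bisection, as in
\cite[Alg.~1]{DESH}. Each step finds the two zeros of $\psi_\gamma$ and
evaluates \eqref{eq:X} at time $T$ for the control \eqref{eq:three}.

\subsection{Critical deadlines}

\begin{thm}\label{thm:loc}
Assume $d\ge2$, (A1) and (A2). There is $T_0\in[\Tmin,T_\infty)$ such that
$u^r$ is feasible, and hence optimal, if and only if $\Tmin\le T\le T_0$. It
satisfies $T_0\ge\tau+a_-$. As $\mu\to0$ with all other parameters fixed,
each of $T_0$ and $T_\infty$ equals
\begin{equation}\label{eq:loc}
\frac1\mu\log\frac{x_0}\ell+\frac1\lambda\log\frac1\mu+O(1).
\end{equation}
\end{thm}

The first term is the time at which an unattended system reaches the safety
level. The second is, up to a bounded error, the age at which a replacement
server has its best yield per unit of cost.

\section{Numerical Results}\label{sec:num}

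We evaluate the formulas for the example of \cite{DESH}: $n=50$, $k=10$,
$d=\ell=20$, $x_0=39$, $\mu=10^{-3}\,{\rm s}^{-1}$ and
$\zeta=10\,{\rm s}^{-1}$. The chunk size and link speed given there
correspond to $\lambda=1.9375\,{\rm s}^{-1}$. Then
\[
m\approx1.857\,{\rm s},\quad \eta\approx0.99815,\quad
u_s\approx0.0020,\quad \tau\approx665.97\,{\rm s},\quad
a_-\approx5.43\,{\rm s},\quad a_+\approx5.45\,{\rm s}.
\]
An unattended system reaches the safety level after $667.8$ s.

Theorem~\ref{thm:loc} gives $T_0>671$ s, so the threshold policy is indeed
optimal for the deadline of $3.5$ s used in \cite{DESH}. At $T=677$ s the
burst must yield about $30.2$ servers. The ages in $[5.46,8.6]$ alone would
yield more than $31$, so \eqref{eq:a12} forces $a_2<8.6$ s. The burst then
starts too late, which shows that $T_0<677$ s.

For a deadline of one hour, the same argument gives $a_2<11$ s. Under $u^r$
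the number of operational servers falls below $1.1$, far under the $k$
needed to recover the state. A feasible threshold policy must start by
$667.9$ s, and \eqref{eq:X} shows that it activates more than $870$ servers.
The three-level policy activates about $89$. By \eqref{eq:bound}, its excess
cost is below $2.1\times10^{-4}\,\bar c$ for every feasible deadline, where
$\bar c$ is the cost of a single replacement. The limit in
Corollary~\ref{cor:price} is about $499$.

\section{Conclusions}\label{sec:concl}

In the fluid model of storage regeneration, the threshold policy is the
first of three regimes. It is followed by policies with finitely many bursts
that touch the safety level, and then by a singular arc with infinitely many
switches. Under (A2), one three-level policy is nearly optimal in all three
regimes.

Two questions remain. We have not shown that the number of bursts is
monotone in $T$. In particular, we have not determined the deadlines in
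$(T_0,T_\infty)$ at which some single burst other than $u^r$ is optimal.
Also, all our statements concern mean trajectories. The parameter $\ell$
allows a margin above $d$, but choosing this margin to meet a prescribed
loss probability requires an analysis of the underlying Markov chain.

\section*{Appendix}

We prove Lemma~\ref{lem:ratio} first, since the other proofs use it.

\subsection*{Proof of Lemma~\ref{lem:ratio}}

For fixed $a>0$, both $p_\theta=\theta/(e^{\theta a}-1)$ and
$q_\theta=\theta^2/(4\sinh^2(\theta a/2))$ decrease strictly in $\theta>0$.
We have $(\log h)'=dp_\lambda-\mu$ and $(\log h)''=-dq_\lambda$. Write
$c=\bar c(1-\xi)$, where $0\le\xi\le e^{-(\lambda+\mu)a}$. Then
\[
0\le(\log c)'=\frac{(\lambda+\mu)\xi}{1-\xi}\le p_{\lambda+\mu}<p_\lambda,
\qquad
-(\log c)''=\frac{(\lambda+\mu)^2\xi}{(1-\xi)^2}\le q_{\lambda+\mu}<q_\lambda.
\]
Hence $(\log\rho)''<0$ and
$(d-1)p_\lambda-\mu\le(\log\rho)'\le dp_\lambda-\mu$. The two bounds vanish
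at $a_-$ and $a_+$ respectively. \qed

\subsection*{Proof of Lemma~\ref{lem:feas}}

We start with a comparison principle.

\begin{lemma}\label{lem:comp}
Let $g=w-\tilde w$ be nonnegative on $[0,b]$, nonpositive on $(b,T]$, and
not a.e.\ zero. If the trajectories satisfy $X(T)\ge\tilde X(T)$, then
$X\ge\tilde X$ on $[0,T]$, strictly on $(b,T)$.
\end{lemma}
\begin{proof}
For $t\le b$ this is clear. For $b<t<T$, the ratio $r(s)=h(t-s)/h(T-s)$
decreases strictly on $[0,t]$ by log-concavity, and vanishes on $[t,T)$. So
$r(s)-r(b)$ has the sign of $b-s$, and
\[
X(t)-\tilde X(t)=\int_0^Th(T-s)g(s)[r(s)-r(b)]\,ds
+r(b)[X(T)-\tilde X(T)]>0.\qedhere
\]
\end{proof}

Feasibility requires $T\ge\Tmin$, and at $\Tmin$ the only feasible control
is $u^e\equiv1$. Let $T>\Tmin$, so that $0<b<T$, and suppose that some
$u\ne u^e$ is feasible. The trajectory of $u^e$ equals $\bar X>\ell$ on
$[0,b]$. By Lemma~\ref{lem:comp}, it also exceeds $\ell$ on $(b,T]$. Thus
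$u^e$ is feasible, and small changes of $b$ show that $T$ is regular.

For large $T$, choose $\ell_1\in(\ell,n)$, put $w_1=\ell_1/H<\zeta$, and
choose $t'$ with $w_1\int_0^{t'}h>\ell$. Let $w^+\equiv\zeta$. Let $w^-$
equal $\zeta$ on $[0,t']$ and $w_1$ afterwards. Both trajectories are
bounded away from $\ell$ on $[0,\infty)$, and their limits are $\zeta H$ and
$\ell_1$. So there is $\epsilon>0$ such that, for all large $T$,
\begin{equation}\label{eq:slater}
X^\pm\ge\ell+\epsilon\ \text{ on }[0,T],\qquad \pm(X^\pm(T)-n)\ge\epsilon .
\end{equation}

Finally, assume (A2). Let $w^c$ equal $0$ before $\tau$ and $w_s$ from
$\tau$ on. Put
\[
\bar h(a)=e^{-\mu a}-h(a)=e^{-\mu a}\,\mathbb P(R>a),\qquad
G(a)=\int_a^\infty\bar h .
\]
Since $x_0e^{-\mu\tau}=w_s/\mu$, the trajectory of $w^c$ satisfies
\begin{equation}\label{eq:cruise}
X^c(t)=\ell+w_sG(t-\tau)\qquad(t\ge\tau).
\end{equation}
It is decreasing on $[0,\infty)$, so $\ell<X^c<n$. Lemma~\ref{lem:comp},
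applied to $\zeta u^e$ and $w^c$, shows that $u^e$ is feasible. \qed

\subsection*{Proof of Lemma~\ref{lem:cert}}

Let $\partial=d/dt$ and $\kappa=d!\,\lambda^d$, and define
\[
L=\frac1\kappa\prod_{j=0}^d(\partial+\mu+j\lambda),\qquad
L^*=\frac1\kappa\prod_{j=0}^d(-\partial+\mu+j\lambda),\qquad
A=\frac{\bar c}H .
\]
The kernel $h$ is $C^{d-1}$ on $\mathbb R$, and $h^{(d)}$ jumps by $\kappa$
at $0$. Thus $Lh$ is the Dirac mass at $0$. Also $L1=L^*1=1/H$. It follows
that $y\in W^{d+1,\infty}$ and, in distributions on $(0,T)$,
\begin{equation}\label{eq:LL}
Ly=w-w_s,\qquad L^*\phi=\nu-A\,dt .
\end{equation}
On any interval whose interior carries no mass of $\nu$,
\begin{equation}\label{eq:expsum}
\phi(s)=-\bar c+\sum_{j=0}^d\alpha_je^{(\mu+j\lambda)s}
\end{equation}
for some real $\alpha_j$. This is a nontrivial sum of $d+2$ real
exponentials. By Rolle's theorem it has at most $d+1$ zeros, counted with
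multiplicity.

Suppose that $(\gamma,\nu)$ certifies $u$. By \eqref{eq:gap}, $u$ is
optimal, and the same pair certifies every optimal control. Outside
$\operatorname{supp}\nu$, the function $\phi$ has countably many zeros, so
its sign determines the control a.e. On $\operatorname{supp}\nu$ we have
$y=0$. The derivative of a Lipschitz function vanishes a.e.\ on its zero
set. Applying this to $y,\dots,y^{(d)}$ in turn gives $Ly=0$, that is,
$w=w_s$, a.e.\ on $\operatorname{supp}\nu$. This proves uniqueness.

Now let $T$ be regular. An optimal control exists by weak$^*$ compactness of
$\U$. The function $z\mapsto\inf\{J(u):X\ge\ell,\ X(T)=z\}$ is convex and
finite near $n$, so it has a subgradient $\gamma$ at $n$. Hence $V(T)$ is
the minimum of $J+\gamma(n-X(T))$ subject only to $X\ge\ell$.

We use the Lagrange duality theorem \cite[Ch.~8]{Luenberger} in the
following form. Suppose that a convex functional has a finite infimum on a
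convex set under an affine inequality constraint in $C[0,T]$, and that some
point satisfies the inequality strictly on $[0,T]$. Then this infimum equals
the infimum of the Lagrangian for some measure $\nu\ge0$. Here $u\equiv1$ is
such a point, by (A1). So $V_{\gamma,\nu}=V(T)$, and \eqref{eq:gap} shows
that $(\gamma,\nu)$ certifies the optimal control. \qed

\subsection*{Rest points}

Consider a certified control. Then $\operatorname{supp}\nu$ is a compact
subset of $(0,T)$. The function $\phi$ is $C^{d-1}$, and
$\omega=(-1)^{d+1}\phi^{(d)}$ has bounded variation, with
\[
\omega(t+)-\omega(t-)=\kappa\,\nu(\{t\})\ge0 .
\]
Call $t\in(0,T)$ a \emph{rest point} if
\[
y^{(j)}(t)=0\ \ (0\le j\le d),\qquad
\phi^{(j)}(t)=0\ \ (0\le j<d),\qquad
\omega(t-)\le0\le\omega(t+).
\]

\begin{lemma}\label{lem:rest}
For a certified control the following hold.
\begin{enumerate}
\item[a.] Every accumulation point of zeros of $\phi$ is a rest point. So is
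every point of a nondegenerate closed interval on which $y\equiv0$.
\item[b.] Insert at a rest point a segment on which $(y,\phi)=(0,0)$, or
delete the segment between two rest points. The result is a certified
control for the new deadline, and the junctions are rest points.
\item[c.] The rest points form a closed interval, possibly empty or a single
point, on which $y\equiv0$.
\end{enumerate}
\end{lemma}
\begin{proof}
a. Suppose that zeros of $\phi$ accumulate at $t$ from one side. By
\eqref{eq:expsum}, so do points of $\operatorname{supp}\nu$, and these are
zeros of $y$. Hence $t\in(0,T)$. Taylor's formula shows that
$y,\dots,y^{(d)}$ and $\phi,\dots,\phi^{(d-1)}$ vanish at $t$, and that the
limit of $\omega$ from that side is $0$. Since $\omega(t-)\le\omega(t+)$,
the point $t$ is a rest point. If $y\equiv0$ on an interval, then
$w=w_s\in(0,\zeta)$ there. This forces $\phi\equiv0$, and the first claim
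applies.

b. By \eqref{eq:LL} and uniqueness for linear differential equations, a pair
$(y,\phi)$ comes from a certified control exactly when it satisfies the
following conditions.
\begin{itemize}
\item $y\in W^{d+1,\infty}$, $y\ge0$, and $w:=w_s+Ly\in[0,\zeta]$.
\item $\nu:=L^*\phi+A\,dt$ is a nonnegative measure carried by $\{y=0\}$.
\item $w=\zeta$ a.e.\ on $\{\phi>0\}$, and $w=0$ a.e.\ on $\{\phi<0\}$.
\item At time $0$, $y$ agrees with $x_0e^{-\mu t}-\ell$ up to order $d$.
Also $y(T)=n-\ell$, and $\phi(T-a)=\psi_\gamma(a)$ for small $a\ge0$.
\end{itemize}
The first three conditions are local and invariant under translation, and
the pair $(0,0)$ satisfies them. The operations do not affect the fourth. At
each new junction, $y$ matches up to order $d$ and $\phi$ up to order $d-1$.
Moreover, $\omega$ passes from a nonpositive to a nonnegative value. So
$\nu$ has a nonnegative atom there, at a zero of $y$, and the junction is a
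rest point.

c. Given two rest points, delete the segment between them and insert a zero
segment of the same length. By part b and uniqueness, the control is
unchanged. So $y\equiv0$ between the two points, and part a completes the
proof.
\end{proof}

\subsection*{A local energy estimate}

For a certified control, put $\delta=\min\{w_s,\zeta-w_s\}$ and
\begin{equation}\label{eq:energy}
\mathcal E=\phi\,(w-w_s)+Ay\ \ge\ \delta|\phi|+Ay\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{lem:energy}
Let $[\alpha,\alpha']\subset[0,T]$, and suppose that $\int_Iy\le Nw_s$ for
every subinterval $I$ of length at most $3$. Put
\[
W=C\Big(1+\log^+\Big(\frac1{Aw_s}\int_\alpha^{\alpha'}\mathcal E\Big)\Big).
\]
If $\alpha'-\alpha>2W$, then $y\equiv0$ on $[\alpha+W,\alpha'-W]$. The
constant $C$ depends only on $d$, $\lambda$ and upper bounds for $\mu$, $N$
and $w_s/\delta$.
\end{lemma}
\begin{proof}
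Constants below have the same dependence as $C$.

\emph{Step 1: derivatives of $y$.} Let $I$ have length $r\le1$, and let
$I^*\subset[0,T]$ be the concentric interval of length $3r$. Take a smooth
cutoff $0\le\xi\le1$ that equals $1$ on $I$, is supported inside $I^*$, and
has $|\xi^{(i)}|\le Cr^{-i}$. Since $Ly\ge-w_s$, we have
$|Ly|\le Ly+2w_s$. Integration by parts and $y\ge0$ give
\[
\int_I|Ly|\le\int\xi\,(Ly+2w_s)\le Cr^{-d-1}\int_{I^*}y+6rw_s .
\]
For $0\le j\le d$ we also have
\[
r^j\max_I|y^{(j)}|\le C\Big(r^{-1}\int_Iy+r^d\int_I|Ly|\Big).
\]
To see this, rescale $I$ to $[0,1]$, and split $y$ into the solution with
zero initial data and a solution of the homogeneous equation. The first part
is bounded by Duhamel's formula. For the second, the $C^d$ and $L^1$ norms
are equivalent, uniformly for coefficients in a compact set. Combining the
two estimates,
\begin{equation}\label{eq:interp}
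\max_I|y^{(j)}|\le Cr^{d+1-j}\Big(w_s+r^{-d-2}\int_{I^*}y\Big).
\end{equation}

\emph{Step 2: an identity.} Let $\chi$ be smooth with compact support in
$(0,T)$. Test the second equation of \eqref{eq:LL} against $\chi y$, which
is allowed by mollification. Since $y\,d\nu=0$, we get
$\int\phi L(\chi y)=-A\int\chi y$. Therefore
\begin{equation}\label{eq:comm}
\int\chi\,\mathcal E=\int\phi\,\big(\chi Ly-L(\chi y)\big).
\end{equation}
The bracket is a linear combination of terms $\chi^{(i)}y^{(j)}$ with
$i\ge1$ and $i+j\le d+1$.

\emph{Step 3: hole filling.} Let $E(x)$ be the integral of $\mathcal E$ over
$[\alpha+x,\alpha'-x]$, and let $E(x)=0$ if that interval is empty. Suppose
that $E(x)>0$, and set
\[
r=\min\big\{1,\ (E(x)/(Aw_s))^{1/(d+2)}\big\}.
\]
We claim that $E(x+3r)\le\vartheta E(x)$ for a constant $\vartheta<1$. This
is trivial if the interval has length at most $6r$.

Otherwise, let $I_1^*$ and $I_2^*$ be its end pieces of length $3r$, with
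middle thirds $I_1$ and $I_2$. Then
$\int_{I_i^*}y\le\max\{1,N\}\,w_sr^{d+2}$. This is the hypothesis if $r=1$,
and it follows from $Ay\le\mathcal E$ if $r<1$. Take a cutoff
$0\le\chi\le1$ that rises from $0$ to $1$ on $I_1$ and returns to $0$ on
$I_2$, with $|\chi^{(i)}|\le Cr^{-i}$. By \eqref{eq:interp}, the bracket in
\eqref{eq:comm} is at most $Cw_s$ in absolute value on $I_1\cup I_2$, and it
vanishes elsewhere. Using \eqref{eq:energy},
\[
E(x+3r)\le Cw_s\int_{I_1\cup I_2}|\phi|\le C'\big(E(x)-E(x+3r)\big).
\]
The claim follows with $\vartheta=C'/(1+C')$.

Iterate from $x=0$. After $i$ steps the energy is at most
$\vartheta^iE(0)$, and the next step has length at most
$3\min\{1,(\vartheta^iE(0)/(Aw_s))^{1/(d+2)}\}$. These lengths sum to at
most $W$. Hence $E(W)=0$, and \eqref{eq:energy} gives the conclusion.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Let $\mathcal S$ be the set of deadlines whose optimal control has a
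certificate with a rest point. Let $\Lambda(T)$ be the length of the longest
interval on which the optimal $y$ vanishes.

\emph{The set $\mathcal S$ is nonempty.} Let $T$ be large, and take a
certificate $(\gamma,\nu)$. Evaluate $\Lag$ at the control in
\eqref{eq:slater} whose sign is that of $\gamma$. This gives
\[
0\le V(T)=V_{\gamma,\nu}\le\zeta\bar cT-\epsilon\big(|\gamma|+\nu([0,T])\big).
\]
So $\max|\phi|=O(T)$. Since $y\le x_0+\zeta H$, we get
$\int_0^T\mathcal E=O(T^2)$. Lemma~\ref{lem:energy} applies on $[0,T]$ with
$N$ independent of $T$ and $W=O(\log T)$. Thus $\Lambda(T)>0$ for large $T$,
and $T\in\mathcal S$ by Lemma~\ref{lem:rest}a.

\emph{Part ii.} For $T\in\mathcal S$, Lemma~\ref{lem:rest} shows that the
rest points form an interval of length $\Lambda(T)$. Inserting a segment of
length $\Delta$ gives $T+\Delta\in\mathcal S$ and
$\Lambda(T+\Delta)=\Lambda(T)+\Delta$. So $T-\Lambda(T)$ is constant on
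$\mathcal S$. Call this constant $T_\infty$. Deleting the whole rest
interval gives $T_\infty\in\mathcal S$, and hence
$\mathcal S=[T_\infty,\infty)$.

Let $t_1$ be the rest point for $T_\infty$. Insertion at $t_1$ and
uniqueness give \eqref{eq:insert}. By the triangular form of
\eqref{eq:ode}, the derivatives $y,\dots,y^{(d)}$ determine the whole state.
The running cost is therefore unchanged on the two outer pieces. On the
inserted piece the state is at equilibrium, where
$\sum_j(d-j)X_j=dw_s/(\lambda+\mu)$. The running cost there is $\bar cw_s$,
which gives the formula for $V$.

\emph{Part iii: switches.} By Lemma~\ref{lem:rest}, zeros of $\phi$ cannot
accumulate outside the rest interval $[t_1,t_2]$. So $u_T$ is bang-bang
there, and its switches can accumulate only at $t_1$ and $t_2$. Suppose that
$(t_2,T]$ contains finitely many switches. Since $y,\dots,y^{(d)}$ vanish at
$t_2$,
\[
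y(t)=\int_{t_2}^th(t-s)(w(s)-w_s)\,ds\qquad(t\ge t_2).
\]
As $y\ge0$, the control must equal $1$ just after $t_2$, and then $y>0$
there. Let $t_3$ be the next contact, or $t_3=T$ if there is none.

On $[t_2,t_3]$, the function $\phi$ has the form \eqref{eq:expsum}, with a
zero of multiplicity at least $d$ at $t_2$. It therefore has at most one
further zero. So on $(t_2,t_3)$ the control equals $1$ up to some time
$b\in(t_2,t_3]$, and $0$ afterwards. Thus
\[
\dot y(t)=(\zeta-w_s)\,h(t-t_2)-\zeta\,h(t-b)\qquad(t_2<t\le t_3).
\]
The ratio $h(t-b)/h(t-t_2)$ is zero up to $b$, and then increases strictly
by log-concavity. Hence $\dot y$ has at most one zero in $(t_2,t_3]$. If
$t_3<T$, there would be two: one at the interior minimum $t_3$, and one
given by Rolle's theorem. So $t_3=T$, and $\phi(s)=\psi_\gamma(T-s)$ on
$[t_2,T]$.

Since $d\ge2$, the function $\psi_\gamma=c\,(\gamma\rho-1)$ has a multiple
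zero at $T-t_2>0$. By Lemma~\ref{lem:ratio}, this point is the maximizer of
$\rho$, and $\psi_\gamma<0$ everywhere else. This contradicts $u_T=1$ on
$(t_2,b)$. Hence the switches accumulate at $t_2$ from the right.

\emph{Part iii: piecewise continuous controls.} We have just shown that
$u_T$ is not a.e.\ equal to a piecewise continuous control. In particular
$u_T\ne u^e$, so $T$ is regular by Lemma~\ref{lem:feas}. Mix $u_T$ with a
small multiple of each of the two controls in the definition of regularity,
and approximate the results in $L^1$ by step functions. For every
$\epsilon>0$, this gives two step controls of cost below $V(T)+\epsilon$,
with $X>\ell$ on $[0,T]$, ending on opposite sides of $n$. A convex
combination of them is feasible. This proves part iii.

The strict inequalities persist if the deadline is decreased slightly. So
all deadlines slightly below $T_\infty$ are feasible, and
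\begin{equation}\label{eq:usc}
\limsup_{T\uparrow T_\infty}V(T)\le V(T_\infty).
\end{equation}

\emph{Part i: finiteness.} Let $T<T_\infty$ be feasible. If $T$ is not
regular, then $u_T=u^e$ and $K=1$. If $T$ is regular, a certificate has no
rest point. By Lemma~\ref{lem:rest}a, $\phi$ has finitely many zeros, so
$u_T$ is bang-bang with $K<\infty$. In both cases $y$ is piecewise analytic,
and it is not identically zero on any piece because $w\ne w_s$. Thus
$M<\infty$.

\emph{Part i: counting.} For a function $f$ on $\mathbb R$, let $U(f)$ be
the supremum of those $p$ for which $f$ has the strict signs
$-,+,\dots,-,+$ at $2p$ increasing points of continuity. Suppose that $f$ is
locally Lipschitz, and that $g=(\partial+\theta)f$ is piecewise continuous
and negative near $-\infty$. Then
\begin{equation}\label{eq:rolle}
U(g)\ge U(f).
\end{equation}
Indeed, $e^{\theta t}f$ alternately rises and falls between the $2p$ points.
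So $g$ takes the $2p-1$ signs $+,-,\dots,+$ between them, and it is negative
further to the left. We apply \eqref{eq:rolle} $d$ times, with
$\theta=\mu+j\lambda$ for $j=1,\dots,d$ in this order. The product of these
operators maps $h$ to $\kappa e^{-\mu a}\mathbf 1_{\{a>0\}}$.

Let the bursts be $[s_i,s_i']$. Then $\dot X$ is the restriction to $[0,T]$
of
\[
f(t)=-\mu x_0e^{-\mu t}+\zeta\sum_{i=1}^K\big(h(t-s_i)-h(t-s_i')\big).
\]
Each contact is a strict local minimum of $X$, so $U(f)\ge M$. At every
stage the function is a negative multiple of $e^{-\mu t}$ for $t<0$. The
last stage is $\kappa e^{-\mu t}(w(t)-\mu x_0)$, with $w$ extended by zero,
and its count is at most $K$. Hence $M\le K$.

For the other inequality we may assume that $T$ is regular, since otherwise
$K=1$. Then $\nu$ consists of masses $\nu_i\ge0$ at the contacts $T-b_i$.
The function $\phi(T-a)$ is the restriction to $[0,T]$ of
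\[
\Phi(a)=\gamma h(a)+\sum_{i=1}^M\nu_ih(a-b_i)-\bar c
+\tilde c\,e^{-(\lambda+\mu)a}.
\]
We have $\Phi(0)=-c_1<0$. Each burst contains a point where $\phi>0$, and
each gap between bursts contains one where $\phi<0$. So $U(\Phi)\ge K$. The
first operator annihilates the last term of $\Phi$, and from then on every
stage is a negative constant for $a<0$. The last stage is $e^{-\mu a}$ times
a step function with at most $M+1$ jumps, minus a positive constant. After
multiplication by $e^{\mu a}$ it decreases between jumps, so it can pass
from negative to positive only across a jump. Hence $K\le M+1$.

\emph{Part i: divergence.} Suppose that $K$ stays bounded along some
sequence $T_i\uparrow T_\infty$. Along a subsequence, the endpoints of the
bursts converge. The limit is a control with finitely many bursts that is
feasible for $T_\infty$. By \eqref{eq:usc} it is optimal, which contradicts
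part iii. \qed

\subsection*{Proof of Corollary~\ref{cor:price}}

For large $T$ the control $u^e$ is feasible, so $V_K(T)\le\zeta\bar cT$. At
the end of an idle period of length $a$, \eqref{eq:X} gives
$X\le(x_0+\zeta/\mu)e^{-\mu a}$. So each of the at most $K+1$ idle periods
of a feasible control has length bounded independently of $T$. Since
$J\ge\bar c\int w-\zeta\tilde c/(\lambda+\mu)$, we get
$V_K(T)=\zeta\bar cT+O(1)$. By Theorem~\ref{thm:main},
$V(T)=w_s\bar cT+O(1)$, and $\zeta/w_s=\zeta\eta/(\mu\ell)$. \qed

\subsection*{Proof of Theorem~\ref{thm:three}}

\emph{Feasibility.} The control $\hat u_\gamma$ is a.e.\ nondecreasing in
$\gamma$ and continuous in $L^1$. At $\gamma_0$ its terminal value is at
most $X^c(T)<n$. As $\gamma\to\infty$, the terminal value tends to
$\bar X(T)>n$. Fix $\gamma$ for which it equals $n$, and write
$\hat w=\zeta\hat u$. The difference $\hat w-w^c$ is nonnegative up to
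$\toff$ and nonpositive afterwards. Lemma~\ref{lem:comp} gives
$\hat X\ge X^c>\ell$.

\emph{The tail of $\psi_\gamma$.} Put $z=e^{-\lambda a_2}$ and
$\varepsilon=\mu/((d-1)\lambda)$. By \eqref{eq:a12},
$z/(1-z)\le\varepsilon$. We have $\gamma h(a_2)=c(a_2)$ and
$\bar c(1-z)\le c(a_2)\le\bar c$. Hence
\[
\bar c\le\gamma e^{-\mu a_2}\le\bar c\,(1-z)^{-d}\le\bar c\,(1+\varepsilon)^d .
\]
Define $a_3$ by $\gamma e^{-\mu a_3}=\bar c$. Then
\begin{equation}\label{eq:a3}
a_2\le a_3\le a_2+2/\lambda .
\end{equation}
Write
\[
\psi_\gamma(a)=\gamma e^{-\mu a}-\bar c-Q(a),\qquad
Q(a)=\gamma\bar h(a)-\tilde c\,e^{-(\lambda+\mu)a}.
\]
Since $e^{-(\lambda+\mu)a}\le\bar h(a)\le de^{-(\lambda+\mu)a}$ and
$\gamma\ge\bar c\ge\tilde c$, we have
$0\le Q(a)\le\gamma de^{-(\lambda+\mu)a}$. In particular,
$-Q\le\psi_\gamma\le0$ on $[a_2,a_3]$. Also
$(1+\varepsilon)^{d-1}\le1/\eta$, $A=\bar c\mu/\eta$ and
$m\ge3/(2\lambda)$. Therefore
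\begin{equation}\label{eq:Q}
\int_{a_2}^\infty Q\le\frac{d\bar c}\lambda\,\frac z{(1-z)^d}
\le\frac{d\bar c}\lambda\,\varepsilon(1+\varepsilon)^{d-1}
\le\frac{2A}{\lambda^2}\le Am^2 .
\end{equation}

\emph{A dual solution.} Put $\sigma=T-a_3$ and
$\bar H=G(0)=1/\mu-H$, and note that $\bar H\le m$. We construct a measure
$\hat\nu$, with switching function $\hat\phi$, such that
\begin{equation}\label{eq:dualgap}
J(\hat u)-V_{\gamma,\hat\nu}\le3Aw_sm^2 .
\end{equation}
This implies \eqref{eq:bound}, because $V_{\gamma,\hat\nu}\le V(T)$ and
$Aw_s=\bar c\,\ell\mu^2/\eta^2$.

If $\sigma\le\tau$, take $\hat\nu=0$. Only the times in $[\tau,\ton)$
contribute to \eqref{eq:gap}, and their ages $T-s$ lie in $[a_2,a_3]$. So
the gap is at most $w_s\int_{a_2}^\infty Q\le Aw_sm^2$.

If $\sigma>\tau$, let $\hat\nu$ have density $A$ on $[\tau,\sigma]$ and an
atom of mass $A\bar H$ at $\sigma$. For $s\ge\sigma$ we have
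$\hat\phi(s)=\psi_\gamma(T-s)$. For $s\in[\tau,\sigma]$, put $a=\sigma-s$.
Using $\bar c=AH$ and $H+\bar H=1/\mu$,
\begin{align}
\hat\phi(s)&=\bar c\,e^{-\mu a}-\bar c-Q(T-s)+A\int_0^ah+A\bar Hh(a)\nonumber\\
&=-Q(T-s)-A\big(\bar H\bar h(a)-G(a)\big).\label{eq:hatphi}
\end{align}
For $s<\tau$ the same expression is an upper bound for $\hat\phi(s)$.

Given $R>a$, the remaining repair time is the maximum of at most $d$ fresh
exponential variables. Hence $\bar h(a+a')\le\bar h(a)\bar h(a')$, and
integration over $a'$ gives $G(a)\le\bar H\bar h(a)$. So $\hat\phi\le0$ on
$[0,\ton]$. On $[\ton,T]$ the control $\hat u$ follows the sign of
$\hat\phi$.

Put $S=\sigma-\tau$. By \eqref{eq:hatphi}, the second integral in
\eqref{eq:gap} is
\[
w_s\int_\tau^{\ton}|\hat\phi|
\le w_s\Big(\int_{a_2}^\infty Q+A\bar H^2-A\int_0^SG\Big).
\]
Since $\hat X=X^c$ on $[0,\sigma]$, \eqref{eq:cruise} shows that the first
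integral is
\[
Aw_s\Big(\int_0^SG+\bar HG(S)\Big)\le Aw_s\Big(\int_0^SG+\bar H^2\Big).
\]
Adding the two bounds and using \eqref{eq:Q} proves \eqref{eq:dualgap}. \qed

\subsection*{Proof of Theorem~\ref{thm:loc}}

\emph{Existence of $T_0$.} Let $T>\Tmin$. If the burst of $u^r$ has
$\ton\le\tau$, then $u^r$ is of the form \eqref{eq:three}, and it is
feasible by Theorem~\ref{thm:three}. By \eqref{eq:a12}, this is the case
whenever $T\le\tau+a_-$.

Suppose that $u^r$ is infeasible for the deadline $T$. Then
$\ton>\tau\ge0$, so $[a_1,a_2]\subset[0,T]$. Let $w,X$ belong to this
policy, and let $\tilde w,\tilde X$ belong to the policy $u^r$ for a
deadline $T+\Delta$ with $\Delta>0$. The required yield $n-x_0e^{-\mu T}$
increases with the deadline. So the second policy has a larger multiplier,
and $\tilde w(s+\Delta)\ge w(s)$, with $w$ extended by zero. For
$t\in[0,T]$,
\[
e^{\mu t}\big(\tilde X(t+\Delta)-X(t)\big)=x_0(e^{-\mu\Delta}-1)
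+\int_{-\Delta}^te^{\mu s}(1-e^{-\lambda(t-s)})^d
\big(\tilde w(s+\Delta)-w(s)\big)\,ds .
\]
The right side is nondecreasing in $t$ and vanishes at $t=T$. Hence
$\tilde X(t+\Delta)\le X(t)$, and $u^r$ is also infeasible for $T+\Delta$.

The deadlines for which $u^r$ is feasible thus form an interval starting at
$\Tmin$. It is closed, because the endpoints of the burst depend
continuously on $T$. It does not contain $T_\infty$, by
Theorem~\ref{thm:main}iii. So it equals $[\Tmin,T_0]$, with
$\tau+a_-\le T_0<T_\infty$.

\emph{Upper bound on $T_\infty$.} Let $\mu$ be small, and take $T$ large and
regular. Let $a_1,a_2,a_3,\sigma,\hat\nu$ be as in the previous proof. As
$\mu\to0$, the function $h$ tends to $1$ uniformly on
$[a_+,a_++2n/\zeta]$. For small $\mu$, a burst covering these ages would
therefore give $X(T)>n$. Since $a_1\le a_+$, it follows from \eqref{eq:a3}
that
\begin{equation}\label{eq:a3bound}
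a_3\le a_++2n/\zeta+2/\lambda
\end{equation}
for all large $T$. In particular, $\sigma-\tau\to\infty$ as $T\to\infty$.

Let $y,w,\phi$ belong to the optimal control and a certificate for it. Apply
\eqref{eq:gap} twice: first to $u_T$ with the multipliers
$(\gamma,\hat\nu)$, and then to $\hat u$ with the certificate. We have
$\zeta\phi^+=\phi w$ a.e., and $\hat w=w_s$ on $[\tau,\sigma)$. So
\[
A\int_\tau^\sigma y\le V(T)-V_{\gamma,\hat\nu},\qquad
\int_\tau^\sigma\phi\,(w-w_s)\le J(\hat u)-V(T).
\]
Adding these and using \eqref{eq:dualgap} gives
$\int_\tau^\sigma\mathcal E\le3Aw_sm^2$. Lemma~\ref{lem:energy} therefore
applies on $[\tau,\sigma]$ with $N=3m^2$. For small $\mu$ we have
$\delta=w_s$, so $W$ is bounded by a constant that depends only on $d$ and
$\lambda$. Thus $\Lambda(T)\ge\sigma-\tau-2W>0$ for large $T$, and
\[
T_\infty=T-\Lambda(T)\le\tau+a_3+2W .
\]

Together with \eqref{eq:a3bound}, this gives
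$\tau+a_-\le T_0<T_\infty\le\tau+a_++O(1)$. Both $a_-$ and $a_+$ equal
$\lambda^{-1}\log(1/\mu)+O(1)$. Finally,
$0\le\mu^{-1}\log(1/\eta)\le m$, so
$\tau=\mu^{-1}\log(x_0/\ell)+O(1)$. This proves \eqref{eq:loc}. \qed

\end{document}
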